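# Exact Error Asymptotics of Adaptive Social Learning for Rare Transition Markov Chains

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive social learning (ASL) with adaptation parameter δ is known to track a Markov chain with drift parameter ε when δ → 0 and ε/δ → 0, and a suitable tuning gives an error probability of order ε log(1/ε). We derive an asymptotic expansion of the steady-state error probability of each agent, with explicit constants and uniformly in ε. The two known conditions turn out to be necessary as well as sufficient. We obtain the sharp constant of the ε log(1/ε) law and show that it always exceeds that of the Bayesian filter. Unless certain ratios of divergences tie, we determine the minimum error probability up to o(ε) and the optimal value of 1/δ up to o(1). The results cover any number of hypotheses, directed graphs, discrete observations, and unbounded log-likelihood ratios.**

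***Index Terms*—Adaptive social learning, hidden Markov model, exact asymptotics, Edgeworth expansion, optimal tuning.**

## I. Introduction and Background

In social learning, $K$ agents linked by a graph use private observations and the opinions of their neighbors to identify a true state within a set $\Theta$ of $H\ge2$ hypotheses [1], [2]. The adaptive social learning (ASL) strategy of [3] discounts old evidence, so that the agents can follow a state that changes. After observing $\boldsymbol x_{k,i}$ at time $i$, agent $k$ updates its belief by

$$\boldsymbol\psi_{k,i}(\theta)\propto L_k(\boldsymbol x_{k,i}|\theta)\,\boldsymbol\mu_{k,i-1}^{1-\delta}(\theta),\tag{1}$$

$$\boldsymbol\mu_{k,i}(\theta)\propto\prod_{\ell=1}^K[\boldsymbol\psi_{\ell,i}(\theta)]^{a_{\ell k}}.\tag{2}$$

Here $L_k$ is the likelihood model of the agent, $A=[a_{\ell k}]$ is left-stochastic, and $\delta\in(0,1)$ is the adaptation parameter. Bold symbols are random.

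Khammassi, Bordignon, Matta, and Sayed [4] studied ASL when the true state is an irreducible Markov chain with

$$\mathbb P[\boldsymbol\theta_i^\star=\theta\mid\boldsymbol\theta_{i-1}^\star=\omega]=\begin{cases}\varepsilon q_{\omega\theta},&\theta\ne\omega,\\1-\varepsilon q_{\omega\omega},&\theta=\omega,\end{cases}\tag{3}$$

where $q_{\omega\omega}=\sum_{\theta\neq\omega}q_{\omega\theta}$. Its stationary distribution $p_s$ does not depend on $\varepsilon$. We put $\bar q=\max_\omega q_{\omega\omega}$ and take $0<\varepsilon\le1/(2\bar q)$. The main theorem of [4] states that, for bounded log-likelihood ratios, the steady-state error probability vanishes as $\varepsilon\to0$ if $\delta=\delta_\varepsilon$ satisfies

$$\delta_\varepsilon\to0,\qquad\varepsilon/\delta_\varepsilon\to0.\tag{4}$$

The same authors later proved an upper bound of order $\varepsilon\log(1/\varepsilon)$ for suitably tuned ASL [5], [6]. This is the order attained by the centralized Bayesian filter [7]. To our knowledge, these are the best available results for this problem. They leave open the actual error of ASL and its best tuning.

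Exact asymptotics are known in related settings. For a constant state, [8] obtains them for adaptive binary detection with identically distributed nonlattice statistics, and [9], [10] obtain them for nonadaptive strategies. For a switching state, [11] finds the leading term of the error of an optimally tuned sliding-window detector and compares it with the Bayesian filter.

This work determines the error of ASL as a function of both $\varepsilon$ and $\delta$. We condition on the time since the last jump, which refines the window argument of [4] and separates the errors due to delay from those due to noise. The noise errors are evaluated by exponential tilting, following [12] and [8]. The delay errors are counted up to $o(1)$ per jump by summing Edgeworth expansions along the transient. Neither calculation needs a nonlattice condition, because discounting itself smooths the law of the beliefs.

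## II. Assumptions

We write $\mathbb E_\omega$ for expectation when the observations are drawn under state $\omega$, and define

$$\boldsymbol z_\ell^{\theta\eta}=\log\frac{L_\ell(\boldsymbol x_\ell|\theta)}{L_\ell(\boldsymbol x_\ell|\eta)},\qquad D_\ell(\theta,\eta)=\mathbb E_\theta\boldsymbol z_\ell^{\theta\eta}.\tag{5}$$

**Assumption 1 (Exponential moments).** *The likelihoods of each agent are mutually absolutely continuous, and $\mathbb E_\omega\exp(u\boldsymbol z_\ell^{\theta\eta})<\infty$ for all real $u$ and all $\ell,\omega,\theta,\eta$.* □

This relaxes the boundedness required in [4] and admits Gaussian shift models. The other assumptions are the usual ones for this model.

**Assumption 2 (Statistical model).** *Given the state process, the observations are independent across agents and time, with $\boldsymbol x_{k,i}\sim L_k(\cdot|\boldsymbol\theta_i^\star)$.* □

**Assumption 3 (Global identifiability).** *Whenever $\theta\ne\eta$, some agent $\ell$ has $D_\ell(\theta,\eta)>0$.* □

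We call such an agent *informative* for the pair. Its log-likelihood ratio is nonconstant under every state, whereas that of an uninformative agent is zero.

**Assumption 4 (Positive initial beliefs).** *Every $\mu_{k,0}(\theta)$ is positive.* □

**Assumption 5 (Primitive matrix).** *The matrix $A$ is primitive.* □

Consequently, $A$ has a positive Perron vector $\pi$ with unit sum, and for some $\beta\in(0,1)$,

$$[A^m]_{\ell k}=\pi_\ell+O(\beta^m).\tag{6}$$

We set $\boldsymbol z^{\theta\eta}=\sum_\ell\pi_\ell\boldsymbol z_\ell^{\theta\eta}$ and $D(\theta,\eta)=\sum_\ell\pi_\ell D_\ell(\theta,\eta)$. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on the likelihoods, on $A$, and on the rates $q_{\omega\theta}$. They may change from line to line.

## III. ASL and Markov Chains

The error probability of agent $k$ at time $i$ is

$$p_{k,i}=\mathbb P\Big[\arg\max_\theta\boldsymbol\mu_{k,i}(\theta)\ne\boldsymbol\theta_i^\star\Big],\tag{7}$$

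with ties broken arbitrarily. Its expansion involves two groups of constants.

*Delay constants.* For a jump from $\omega$ to $\theta\neq\omega$ and a competitor $\eta\ne\theta$, let

$$R_\eta=1+\frac{D(\omega,\theta)-D(\omega,\eta)}{D(\theta,\eta)},\qquad R=\max_{\eta\ne\theta}R_\eta,\qquad\tau_{\omega\theta}=\log R.\tag{8}$$

Note that $R\ge R_\omega>1$. We call the maximizers *critical*. They are the last hypotheses that $\theta$ overtakes, and they need not include $\omega$.

Let $\Sigma_\theta$ and $\Sigma_\omega$ be the covariance matrices, under $\theta$ and $\omega$, of the vector $(\boldsymbol z^{\theta\eta}/D(\theta,\eta))$ indexed by the critical $\eta$. Define

$$V=\tfrac12\big[(1-R^{-2})\Sigma_\theta+R^{-2}\Sigma_\omega\big],\qquad\alpha_{\omega\theta}=\mathbb E\max_\eta\boldsymbol\xi_\eta,\quad\boldsymbol\xi\sim\mathcal N(0,V).\tag{9}$$

If there is only one critical $\eta$, these matrices are scalars and $\alpha_{\omega\theta}=0$. In that case we also define

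$$\begin{aligned}g_k&=\sum_{m\ge1}\sum_\ell\big([A^m]_{\ell k}-\pi_\ell\big)\frac{D_\ell(\theta,\eta)}{D(\theta,\eta)},\\ b_{k,\omega\theta}&=\frac{(1+R^{-2})\Sigma_\theta-R^{-2}\Sigma_\omega}{4}-\frac{1+\tau_{\omega\theta}}2-g_k.\end{aligned}\tag{10}$$

The model is *regular* if every jump with $q_{\omega\theta}>0$ has only one critical competitor. This always holds for $H=2$, and it can fail only through an exact tie in (8). Summing over the possible jumps gives

$$(\bar\tau,\bar\alpha,\bar b_k)=\sum_{\omega\ne\theta}p_s(\omega)q_{\omega\theta}\,(\tau_{\omega\theta},\alpha_{\omega\theta},b_{k,\omega\theta}),\tag{11}$$

where $\bar b_k$ is defined for regular models.

*Noise constants.* For $\theta\ne\eta$, let $\Lambda_\ell(u)=\log\mathbb E_\theta\exp(-u\boldsymbol z_\ell^{\theta\eta})$ and $\Lambda(u)=\sum_\ell\Lambda_\ell(\pi_\ell u)$. Each $\Lambda_\ell$ vanishes at 0 and 1 and is convex, strictly so for informative agents. Hence $\Lambda$ has a unique positive zero $t$, and $\Lambda'(t)>0$. With $\varphi$ and $G$ denoting the standard normal density and distribution function, define

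$$\Phi(\theta,\eta)=-\int_0^t\frac{\Lambda(u)}u\,du,\qquad\Gamma_k=\sum_{m\ge1}\Big(\sum_\ell\Lambda_\ell\big(t[A^m]_{\ell k}\big)\Big),\tag{12}$$

$$\kappa_k(\theta,\eta)=\frac{\varphi(0)}{\sqrt{t\Lambda'(t)}}\exp\Big(\frac{\Phi(\theta,\eta)}2+\Gamma_k\Big).\tag{13}$$

The series converges by (6), since $\Lambda(t)=0$. The number $\Phi(\theta,\eta)>0$ is the error exponent of [3]. Let $\Phi=\min_{\theta\ne\eta}\Phi(\theta,\eta)$, and let $\kappa_k$ be the sum of $p_s(\theta)\kappa_k(\theta,\eta)$ over the ordered pairs attaining this minimum.

**Theorem 1 (Exact error law).** *Under Assumptions 1–5, the limit $p_k(\varepsilon,\delta)=\lim_{i\to\infty}p_{k,i}$ exists for every agent $k$ and has the following properties.*

*(a) As $\delta\to0$, uniformly in $\varepsilon$,*

$$p_k(\varepsilon,\delta)=\varepsilon\Big(\frac{\bar\tau}\delta+\frac{\bar\alpha}{\sqrt\delta}+\rho_k\Big)+\kappa_k\sqrt\delta\,e^{-\Phi/\delta}\big(1+O(\sqrt\delta)\big)+O\Big(\frac{\varepsilon^2}{\delta^2}\Big),\tag{14}$$

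*where $\rho_k=o(\delta^{-1/2})$. If the model is regular, then $\bar\alpha=0$ and $\rho_k=\bar b_k+o(1)$. Otherwise $\bar\alpha>0$.*

*(b) For all sufficiently small $\varepsilon$ and all $\delta\in(0,1)$,*

$$c\le\frac{p_k(\varepsilon,\delta)}{\min\{1,\varepsilon/\delta\}+\sqrt\delta\,e^{-\Phi/\delta}}\le C.\tag{15}$$

*In particular, $p_k(\varepsilon,\delta_\varepsilon)\to0$ as $\varepsilon\to0$ if and only if (4) holds.*

*Proof:* Put $\gamma=-\log(1-\delta)$, so that $1/\gamma=1/\delta-1/2+O(\delta)$. We use two time scales,

$$T=\Big\lceil\frac{1+\max_{\omega\ne\theta}\tau_{\omega\theta}}\delta\Big\rceil,\qquad N=\Big\lceil\frac2\delta\log\frac1\delta\Big\rceil.$$

Note that $e^{-\gamma N}\le\delta^2$. In Steps 2–5, $\delta$ is small.

**Step 1: Steady state.** Let $w_{\ell m}=e^{-\gamma m}[A^{m+1}]_{\ell k}$. Iterating (1)–(2) expresses $\log[\boldsymbol\mu_{k,i}(\theta)/\boldsymbol\mu_{k,i}(\eta)]$ as a sum in which the log-likelihood ratio of agent $\ell$ at time $i-m$ has weight $w_{\ell m}$, plus an initial term that vanishes as $i\to\infty$.

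Let $\boldsymbol s=(\boldsymbol s_0,\boldsymbol s_1,\dots)$ be the stationary chain read backward in time, and let $\boldsymbol z_{\ell m}^{\theta\eta}$ be the log-likelihood ratios observed in state $\boldsymbol s_m$. Set

$$\boldsymbol Y^{\theta\eta}=\sum_{m\ge0}\sum_\ell w_{\ell m}\boldsymbol z_{\ell m}^{\theta\eta}.\tag{16}$$

Every finite window of states and observations converges in law to its stationary version, and the tails of the weighted sums are uniformly small in $L^1$. Thus the state and the log-belief ratios converge jointly in law to $\boldsymbol s_0$ and the variables (16).

Write $\mathbb P_s$ for probability given $\boldsymbol s=s$. Under $\mathbb P_s$ the terms of (16) are independent. By Lévy's theorem [13], a convergent series of independent variables has no atoms if the product of the largest atom masses of its terms is zero. An informative agent supplies infinitely many terms whose largest atom has mass at most $1-c$. Ties therefore have probability zero in the limit, so $p_k$ exists and

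$$p_k=\mathbb E\,P(\boldsymbol s),\qquad P(s)=\mathbb P_s\Big[\min_{\eta\ne s_0}\boldsymbol Y^{s_0\eta}\le0\Big].\tag{17}$$

By (6), uniformly in $s$,

$$\mathbb E_s\boldsymbol Y^{\theta\eta}=\sum_me^{-\gamma m}\mathbb E_{s_m}\boldsymbol z^{\theta\eta}+\sum_{m,\ell}e^{-\gamma m}\big([A^{m+1}]_{\ell k}-\pi_\ell\big)\mathbb E_{s_m}\boldsymbol z_\ell^{\theta\eta},\tag{18}$$

$$\operatorname{Cov}_s(\boldsymbol Y^{\theta\eta},\boldsymbol Y^{\theta\eta'})=\sum_me^{-2\gamma m}\operatorname{Cov}_{s_m}(\boldsymbol z^{\theta\eta},\boldsymbol z^{\theta\eta'})+O(1),\tag{19}$$

and the second sum in (18) is $O(1)$. For $|u|\le1$, each centered term of (16) has log-moment generating function at most $Cu^2w_{\ell m}^2$. Since $\sum w_{\ell m}^2\le1/\delta$, Chernoff's bound gives

$$\mathbb P_s\big[|\boldsymbol Y^{\theta\eta}-\mathbb E_s\boldsymbol Y^{\theta\eta}|\ge y\big]\le2\exp\big(-c\min\{\delta y^2,1/\delta\}\big).\tag{20}$$

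We also need the following fact.

**(F)** *If $\theta,\eta,\eta'$ are distinct, there is no $r>0$ with $\boldsymbol z^{\theta\eta'}=r\boldsymbol z^{\theta\eta}$ almost surely.*

Suppose there were. Independence across agents would give $\boldsymbol z_\ell^{\theta\eta'}=r\boldsymbol z_\ell^{\theta\eta}+d_\ell$ for constants with $\sum_\ell\pi_\ell d_\ell=0$. The identity $\mathbb E_\theta\exp(-\boldsymbol z_\ell^{\theta\eta'})=1$ yields $d_\ell=\Lambda_\ell(r)$. The strictly convex function $\sum_\ell\pi_\ell\Lambda_\ell$ vanishes only at 0 and 1, so $r=1$ and every $d_\ell=0$. Then no agent distinguishes $\eta$ from $\eta'$, contrary to Assumption 3.

**Step 2: A uniform Edgeworth expansion.** Fix $\theta\ne\eta$ and $t\ge0$, and write $\boldsymbol Y=\boldsymbol Y^{\theta\eta}$. Let $\mathbb P_s^t$ have density proportional to $e^{-t\boldsymbol Y}$ with respect to $\mathbb P_s$. Denote the first three cumulants of $\boldsymbol Y$ under $\mathbb P_s^t$ by $M$, $\sigma^2$, and $\chi\sigma^3$. We claim that, uniformly in $s$ and $x$,

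$$\mathbb P_s^t[\boldsymbol Y\le M+\sigma x]=G(x)+\frac\chi6(1-x^2)\varphi(x)+O(\delta).\tag{21}$$

Under $\mathbb P_s^t$ the $\boldsymbol z_{\ell m}^{\theta\eta}$ remain independent. Each has one of finitely many laws, tilted by the parameter $tw_{\ell m}\in[0,t]$. Their fourth moments are therefore uniformly bounded, and for an informative agent $\ell_0$ their variances are bounded away from zero. Choose $m_0$ such that $[A^{m+1}]_{\ell k}\ge\pi_\ell/2$ for all $\ell$ and $m\ge m_0$. It follows that $c/\delta\le\sigma^2\le C/\delta$ and $\chi=O(\sqrt\delta)$.

The moment bounds also provide an $a>0$ with two properties on $|v|\le a$. The logarithms of the characteristic functions of all the $\boldsymbol z_{\ell m}^{\theta\eta}$ have uniformly bounded fourth derivatives. For agent $\ell_0$, these characteristic functions have modulus at most $e^{-cv^2}$.

Given any real $u$, let $m_1$ be the first $m\ge m_0$ with $|u|e^{-\gamma m}\le a$. For $\delta\le1/2$ we have $|u|e^{-\gamma m_1}\ge\min\{2^{-m_0}|u|,a/2\}$. Keeping only the factors with $\ell=\ell_0$ and $m\ge m_1$ gives

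$$\big|\mathbb E_s^te^{\mathrm iu\boldsymbol Y}\big|\le\exp\Big(-cu^2\sum_{m\ge m_1}e^{-2\gamma m}\Big)\le\exp\Big(-\frac{c\min\{u^2,1\}}\delta\Big).\tag{22}$$

This holds at all frequencies, even for lattice observations.

Let $f$ be the characteristic function of $(\boldsymbol Y-M)/\sigma$. The approximation in (21) has a bounded derivative and Fourier–Stieltjes transform $f_0(v)=e^{-v^2/2}(1+\chi(\mathrm iv)^3/6)$. Esseen's smoothing inequality [14, Sec. XVI.3] bounds the approximation error by

$$C\int_{|v|\le1/\delta}\frac{|f(v)-f_0(v)|}{|v|}\,dv+C\delta.$$

For $|v|\le\delta^{-1/6}$, Taylor's formula gives $\log f(v)=-v^2/2+\chi(\mathrm iv)^3/6+O(\delta v^4)$. Hence $|f-f_0|\le C\delta(v^4+v^6)e^{-v^2/2}$ on this range. For larger $|v|$, both $f_0$ and, by (22), $f$ are $O(\exp(-c\delta^{-1/3}))$. This proves (21).

**Step 3: Errors due to noise.** Suppose $s_0=\dots=s_{N-1}=\theta$. Fix $\eta\neq\theta$ and let $t$ be the positive zero of $\Lambda$. The weights with $m\ge N$ sum to at most $\delta$. Replacing $s$ by the constant path thus changes $\log\mathbb E_se^{-t\boldsymbol Y}$, $M$, and $\sigma^2$ by $O(\delta)$.

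For smooth $F$ on $[0,1]$ with $F(0)=0$, the trapezoidal rule applied to $x\mapsto F(e^{-x})$ gives

$$\sum_{m\ge0}F(e^{-\gamma m})=\frac1\gamma\int_0^1\frac{F(u)}u\,du+\frac{F(1)}2+O(\delta).\tag{23}$$

On the constant path, $\log\mathbb E_se^{-t\boldsymbol Y}$ equals

$$\sum_m\Lambda(te^{-\gamma m})+\sum_{m,\ell}\Big[\Lambda_\ell\big(te^{-\gamma m}[A^{m+1}]_{\ell k}\big)-\Lambda_\ell\big(te^{-\gamma m}\pi_\ell\big)\Big].$$

Replacing $e^{-\gamma m}$ by 1 inside a bracket changes the bracket by $O(\delta m\beta^m)$. Using (23) and $\Lambda(t)=0$, we obtain

$$\log\mathbb E_se^{-t\boldsymbol Y}=-\frac{\Phi(\theta,\eta)}\delta+\frac{\Phi(\theta,\eta)}2+\Gamma_k+O(\delta).$$

Similarly, (6) and (23) give the tilted mean and variance:

$$M=-\frac1\gamma\int_0^1\Lambda'(tu)\,du+O(1)=O(1),$$

$$\sigma^2=\frac1\gamma\int_0^1u\Lambda''(tu)\,du+O(1)=\frac{\Lambda'(t)}{t\delta}+O(1).$$

Undoing the tilt,

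$$\mathbb P_s[\boldsymbol Y\le0]=\mathbb E_se^{-t\boldsymbol Y}\int_0^\infty te^{-ty}\,\mathbb P_s^t[-y<\boldsymbol Y\le0]\,dy.$$

The approximation in (21) has derivative $\varphi(0)+O(|x|)$. The probability in the integrand is therefore $\varphi(0)y/\sigma+O(\delta(1+y^2))$, and the integral is $\varphi(0)/(t\sigma)+O(\delta)$. Consequently,

$$\mathbb P_s[\boldsymbol Y^{\theta\eta}\le0]=\kappa_k(\theta,\eta)\sqrt\delta\,e^{-\Phi(\theta,\eta)/\delta}\big(1+O(\sqrt\delta)\big).\tag{24}$$

Now take a second competitor $\eta'$, with corresponding zero $t'$. The probability that both $\boldsymbol Y^{\theta\eta}$ and $\boldsymbol Y^{\theta\eta'}$ are nonpositive is at most $\mathbb E_s\exp(-(t\boldsymbol Y^{\theta\eta}+t'\boldsymbol Y^{\theta\eta'})/2)$. By (6) and (23), the logarithm of this bound is

$$\frac1\delta\int_0^1\log\mathbb E_\theta\exp\Big(-\frac u2\big(t\boldsymbol z^{\theta\eta}+t'\boldsymbol z^{\theta\eta'}\big)\Big)\frac{du}u+O(1).$$

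By Cauchy–Schwarz, the integral is at most $-[\Phi(\theta,\eta)+\Phi(\theta,\eta')]/2$. Equality requires $t\boldsymbol z^{\theta\eta}-t'\boldsymbol z^{\theta\eta'}$ to be constant. The constant would be zero, because $\exp(-t\boldsymbol z^{\theta\eta})$ and $\exp(-t'\boldsymbol z^{\theta\eta'})$ both have mean one under $\theta$, and (F) excludes this. The joint probability is thus $O(e^{-(\Phi+c)/\delta})$. Bonferroni's inequalities yield, uniformly over the paths considered,

$$P(s)=\sum_{\eta\ne\theta}\mathbb P_s[\boldsymbol Y^{\theta\eta}\le0]+O\big(e^{-(\Phi+c)/\delta}\big).\tag{25}$$

**Step 4: Errors due to delay.** Fix $\omega\ne\theta$ and drop the subscripts $\omega\theta$. Let $s$ begin with exactly $r\geq1$ copies of $\omega$, and let $\theta^ns$ denote $s$ preceded by $n$ copies of $\theta$. Put $W(s)=\sum_{n=1}^TP(\theta^ns)$. We prove that, uniformly in $s$,

$$W(s)=\tau/\delta+O\big(\delta^{-1/2}+e^{-\gamma r}/\delta\big),\tag{26}$$

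$$W(s)=\tau/\delta+\alpha/\sqrt\delta+o(\delta^{-1/2})\quad\text{if }r\ge N,\tag{27}$$

$$W(s)=\tau/\delta+b_k+o(1)\quad\text{if }r\ge N\text{ and only one competitor is critical}.\tag{28}$$

Let $\boldsymbol X^\eta=\boldsymbol Y^{\theta\eta}/D(\theta,\eta)$ and $j=n-\tau/\gamma$, so that $e^{-\gamma n}=e^{-\gamma j}/R$. Since $\mathbb E_\omega\boldsymbol z^{\theta\eta}=(1-R_\eta)D(\theta,\eta)$, equation (18) gives

$$\mathbb E_{\theta^ns}\boldsymbol X^\eta=\frac{1-(R_\eta/R)e^{-\gamma j}}\delta+O\Big(1+\frac{e^{-\gamma r}}\delta\Big).\tag{29}$$

For $n\le T$, the product $\gamma|j|$ is bounded. If $j\ge0$, the first term in (29) is at least $cj$ for every $\eta$. If $j<0$, it is at most $-c|j|$ for a critical $\eta$. Hence (20) implies

$$\big|P(\theta^ns)-\mathbb 1\{j<0\}\big|\le Ce^{-c\delta j^2}\quad\text{for }|j|\ge C(1+e^{-\gamma r}/\delta).\tag{30}$$

There are $\tau/\delta+O(1)$ indices with $j<0$, so summation proves (26).

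Next let $r\ge N$, and let $\delta\to0$ with $j\sqrt\delta\to u$ along any sequence of paths. Noncritical competitors have means at least $c/\delta$ and contribute $O(e^{-c/\delta})$ to $P(\theta^ns)$. By (19), (29), and Lyapunov's central limit theorem, the vector of the critical $\sqrt\delta\,\boldsymbol X^\eta$ converges in law to $(u+\boldsymbol\xi_\eta)$. Each $\boldsymbol\xi_\eta$ is nondegenerate, so by symmetry $P(\theta^ns)\to\mathbb P[\max_\eta\boldsymbol\xi_\eta\ge u]$. Dominated convergence, justified by (30), gives

$$\sqrt\delta\,\big(W(s)-\tau/\delta\big)\to\int_{\mathbb R}\Big(\mathbb P\big[\max_\eta\boldsymbol\xi_\eta\ge u\big]-\mathbb 1\{u<0\}\Big)du=\alpha.$$

This proves (27).

If two competitors $\eta,\eta'$ are critical, then $\boldsymbol z^{\theta\eta}/D(\theta,\eta)-\boldsymbol z^{\theta\eta'}/D(\theta,\eta')$ has mean zero under $\theta$, and it has positive variance by (F). In that case $\alpha\ge\frac12\mathbb E|\boldsymbol\xi_\eta-\boldsymbol\xi_{\eta'}|>0$.

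For (28), let $\eta$ be the only critical competitor. By (30), replacing $P(\theta^ns)$ with $\mathbb 1\{j<0\}$ outside the window $|j|\le\delta^{-1/2}\log(1/\delta)$ changes $W$ by $o(1)$. Inside the window, write $\tilde O$ for bounds that hold up to powers of $\log(1/\delta)$. Put $V'=R^{-2}(\Sigma_\theta-\Sigma_\omega)$. By (18) and (19), the mean and variance of $\boldsymbol X^\eta$ are

$$M=\frac{1-e^{-\gamma j}}\delta+g_k+O(\delta)=j-\frac{\delta j^2}2+g_k+\tilde O(\sqrt\delta),$$

$$\sigma^2=\frac{\Sigma_\theta-V'e^{-2\gamma j}}{2\delta}+O(1)=\frac V\delta+V'j+\tilde O(1).$$

With $h=\sqrt{\delta/V}$ and $y=hj$, it follows that

$$\frac M\sigma=y+h\Big(g_k-\frac{V+V'}2y^2\Big)+\tilde O(\delta).$$

The third cumulant of $\boldsymbol X^\eta$ changes by $O(1)$ when $n$ increases by one. Throughout the window, therefore, $\chi=\chi_0+\tilde O(\delta)$, where $\chi_0=O(\sqrt\delta)$ does not depend on $n$. Applying (21) with $t=0$ gives

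$$P(\theta^ns)=G(-y)-h\varphi(y)\Big(g_k-\frac{V+V'}2y^2\Big)+\frac{\chi_0}6(1-y^2)\varphi(y)+\tilde O(\delta).$$

We sum over the window. The remainders total $\tilde O(\sqrt\delta)$. The second term is a Riemann sum of mesh $h$ and tends to $-g_k+(V+V')/2$. The third tends to zero, because $\chi_0/h$ is bounded and $\int(1-y^2)\varphi(y)\,dy=0$.

The first term, together with the indicators outside the window, equals the following up to $o(1)$:

$$\sum_{n\ge1}G\big(h(\tau/\gamma-n)\big)=\mathbb E\max\big\{0,\lfloor\tau/\gamma+\boldsymbol Z/h\rfloor\big\}=\frac\tau\gamma-\frac12+o(1).$$

Here $\boldsymbol Z$ is standard normal, and the fractional part of $\tau/\gamma+\boldsymbol Z/h$ becomes uniform as $h\to0$. Since $\tau/\gamma=\tau/\delta-\tau/2+o(1)$, the constants add up to $b_k$ in (10). This proves (28).

**Step 5: Proof of (a).** The path $\boldsymbol s$ begins with $n$ copies of $\theta$ followed by $\omega\neq\theta$ with probability

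$$\varepsilon\,p_s(\omega)q_{\omega\theta}(1-\varepsilon q_{\theta\theta})^{n-1}.$$

Given this event, the remaining path $(\boldsymbol s_n,\boldsymbol s_{n+1},\dots)$ has the law of $\boldsymbol s$ given $\boldsymbol s_0=\omega$. In particular, its first run has any prescribed length $r$ with probability at most $\varepsilon\bar q$. We split (17) according to $n$.

The terms with $n\le T$ contribute

$$\varepsilon\sum_{\omega\ne\theta}p_s(\omega)q_{\omega\theta}\,\mathbb E[W(\boldsymbol s)\mid\boldsymbol s_0=\omega]+O(\varepsilon^2T^2).$$

For $r\ge N$ we use (27) or (28). By (26), using the same expressions for $r<N$ changes the conditional expectation by at most

$$C\varepsilon\sum_{r<N}\big(\delta^{-1/2}+e^{-\gamma r}/\delta\big)=O(\varepsilon/\delta^2).$$

This produces the first and last terms of (14).

For $T<n<N$, equation (18) and the choice of $T$ give $\mathbb E_s\boldsymbol X^\eta\ge(1-e^{-1})/\delta-C$ for all $\eta$, whatever the earlier states. By (20), these terms contribute $O(\varepsilon Ne^{-c/\delta})=\varepsilon\cdot o(1)$.

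Finally, $\boldsymbol s_0=\dots=\boldsymbol s_{N-1}=\theta$ has probability $p_s(\theta)+O(\varepsilon N)$. By (24) and (25), the terms with $n\ge N$ give the middle term of (14), up to $O(\varepsilon Ne^{-\Phi/\delta})=\varepsilon\cdot o(1)$. All estimates are uniform in $\varepsilon$, which proves (a).

**Step 6: Proof of (b).** By (a), there are $\delta_1,c_1\in(0,1/2)$ such that (15) holds when $\delta\le\delta_1$ and $\varepsilon\le c_1\delta$. In the remaining cases the denominator of (15) lies between positive constants, so it suffices to show that $p_k\ge c$.

*Case $\delta>\delta_1$.* Fix $\theta\ne\eta$. For an informative agent, $\exp(-\boldsymbol z_\ell^{\theta\eta})$ is nonconstant with mean one under $\theta$. Hence there is $a\in(0,1)$ with $\mathbb P_\theta[\boldsymbol z_\ell^{\theta\eta}\le-a]\ge a$ for all such agents.

For $n>m_0$, consider the event that $\boldsymbol s_m=\theta$ and $\boldsymbol z_{\ell m}^{\theta\eta}\le-a$ for all $m<n$ and all informative $\ell$. It has probability at least $p_s(\theta)2^{-n}a^{Kn}$. On this event, the terms of (16) with $m<n$ sum to at most $-a'(1-\delta)^{m_0}$, where $a'=a\min_\ell\pi_\ell/2$. The sum of the other terms has conditional mean absolute value at most

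$$C(1-\delta)^{m_0}(1-\delta_1)^{n-m_0}/\delta_1.$$

Choose $n$, independently of $\delta$ and $\varepsilon$, so that this is at most $a'(1-\delta)^{m_0}/2$. Markov's inequality gives $\boldsymbol Y^{\theta\eta}\le0$ with conditional probability at least $1/2$. Thus $p_k\ge c$.

*Case $\delta\le\delta_1$ and $\varepsilon>c_1\delta$.* Run the stationary system forward in time. Fix $\omega\ne\theta$ with $q_{\omega\theta}>0$, let $\boldsymbol Y_i$ be the value of $\boldsymbol Y^{\omega\theta}$ at time $i$, and put $n=\lfloor1/\varepsilon\rfloor$. By (6) and conditional independence,

$$\boldsymbol Y_n=(1-\delta)^n\boldsymbol Y_0+\sum_{i=1}^n(1-\delta)^{n-i}\,\mathbb E_{\boldsymbol\theta_i^\star}\boldsymbol z^{\omega\theta}+\boldsymbol U,\qquad\mathbb E|\boldsymbol U|=O(\sqrt n).$$

All the discount factors lie in $[e^{-2/c_1},1]$. Let $\mathcal E$ be the event that $\boldsymbol\theta_0^\star=\omega$ and that the chain makes exactly one jump in $[1,n]$, to $\theta$, during the last $\lfloor an\rfloor$ steps. For a small fixed $a>0$, the displayed sum is at least $c_2n$ on $\mathcal E$, with $c_2>0$.

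Given any past with $\boldsymbol\theta_0^\star=\omega$, the probability of $\mathcal E$ is at least $\lfloor an\rfloor\varepsilon q_{\omega\theta}(1-\varepsilon\bar q)^n\ge c$. Moreover, $\mathbb P[\boldsymbol\theta_0^\star=\omega,\boldsymbol Y_0>0]\ge p_s(\omega)-p_k$. On $\mathcal E\cap\{\boldsymbol Y_0>0,\ |\boldsymbol U|<c_2n\}$, agent $k$ prefers $\omega$ to the true state $\theta$ at time $n$. Therefore

$$p_k\ge c\,\big(p_s(\omega)-p_k\big)-O(\sqrt\varepsilon),$$

and $p_k$ is bounded away from zero for small $\varepsilon$. ■

Theorem 1 shows that each jump costs about $\tau_{\omega\theta}/\delta$ wrong decisions, while noise causes errors at rate $\kappa_k\sqrt\delta\,e^{-\Phi/\delta}$. Under every consistent tuning, $p_k$ is asymptotic to the sum of these two contributions. For example, with $\lambda=\log(1/\varepsilon)$ and fixed $\nu>0$,

$$p_k(\varepsilon,\nu/\lambda)\sim\begin{cases}(\bar\tau/\nu)\,\varepsilon\lambda,&\nu\le\Phi,\\ \kappa_k\sqrt{\nu/\lambda}\;\varepsilon^{\Phi/\nu},&\nu>\Phi.\end{cases}\tag{31}$$

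The $\varepsilon\log(1/\varepsilon)$ law thus holds up to and including $\nu=\Phi$, and it fails by a power of $\varepsilon$ beyond that value. We next optimize over all tunings.

**Corollary 1 (Optimal tuning).** *Let $p_k^\star(\varepsilon)=\inf_{0<\delta<1}p_k(\varepsilon,\delta)$. As $\varepsilon\to0$,*

$$p_k^\star=\varepsilon\Big[\frac{\bar\tau}\Phi\lambda+\bar\alpha\sqrt{\lambda/\Phi}+o(\sqrt\lambda)\Big],\tag{32}$$

*and $\delta=\Phi/\lambda$ attains this expansion. For a regular model,*

$$p_k^\star=\frac{\bar\tau}\Phi\,\varepsilon\Big[\lambda-\frac12\log\lambda+1+\log\frac{\kappa_k\Phi^{3/2}}{\bar\tau}\Big]+\bar b_k\varepsilon+o(\varepsilon).\tag{33}$$

*In that case, $p_k(\varepsilon,\delta_\varepsilon)=p_k^\star+o(\varepsilon)$ if and only if $1/\delta_\varepsilon=x^\star+o(1)$, where*

$$x^\star=\frac1\Phi\Big[\lambda-\frac12\log\lambda+\log\frac{\kappa_k\Phi^{3/2}}{\bar\tau}\Big].\tag{34}$$

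*Proof:* Substituting $\delta=\Phi/\lambda$ into (14) gives the upper bound in (32). We may therefore restrict attention to tunings with $p_k=O(\varepsilon\lambda)$. For these, (15) shows that $x=1/\delta$ satisfies $\lambda/\Phi-O(\log\lambda)\le x\le C\lambda$. The last term of (14) is then $o(\varepsilon)$, and its first term gives the lower bound in (32).

For a regular model, write $x=x^\star+u$. Equation (14) becomes

$$\frac{p_k}\varepsilon=\bar\tau x^\star+\bar b_k+\bar\tau u+\frac{\bar\tau}\Phi\sqrt{\frac\lambda{\Phi x}}\,e^{-\Phi u}\big(1+o(1)\big)+o(1).$$

The square root is bounded away from zero. Hence $p_k/\varepsilon\le\bar\tau x^\star+O(1)$ forces $u$ to be bounded, and then the square root tends to one. The function $u+e^{-\Phi u}/\Phi$ has its unique minimum $1/\Phi$ at $u=0$, which proves the remaining claims. ■

Let $I(\theta,\omega)=\sum_\ell D_\ell(\theta,\omega)$. Khasminskii and Zeitouni [7, Thm. 1] showed that the error probability of the Bayesian filter with access to all observations is asymptotic to $C_{\rm B}\,\varepsilon\lambda$, where

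$$C_{\rm B}=\sum_{\omega\ne\theta}\frac{p_s(\omega)q_{\omega\theta}}{I(\theta,\omega)}.$$

No choice of $\delta$ and no fixed primitive matrix allows ASL to reach this constant.

**Corollary 2 (Strict gap).** *Under Assumptions 1–5, $\bar\tau/\Phi>C_{\rm B}$.*

*Proof:* Fix $\omega\ne\theta$, and let $\Lambda$ and $t$ refer to the ordered pair $(\omega,\theta)$. For $u>0$, Jensen's inequality gives $\Lambda(u)>-uD(\omega,\theta)$. After a change of measure, it also gives

$$\Lambda(u)=\log\mathbb E_\theta\exp\Big(u\boldsymbol z^{\theta\omega}-\sum_\ell\boldsymbol z_\ell^{\theta\omega}\Big)\ge uD(\theta,\omega)-I(\theta,\omega).$$

In (12), use the first bound on $(0,u_0)$ and the second on $(u_0,t)$, where $u_0=t/R_\omega$. The linear terms cancel, because $u_0D(\omega,\theta)=(t-u_0)D(\theta,\omega)$. Thus

$$\Phi\le\Phi(\omega,\theta)<I(\theta,\omega)\log R_\omega\le I(\theta,\omega)\,\tau_{\omega\theta}.$$

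Summing $\tau_{\omega\theta}/\Phi>1/I(\theta,\omega)$ with the weights in (11) proves the claim. ■

## IV. Illustrative Examples

*The tunings simulated in [4].* The choices $\delta=\varepsilon^{2/3}$ and $\delta=\varepsilon^{1/2}$ give $p_k\sim\bar\tau\varepsilon^{1/3}$ and $p_k\sim\bar\tau\varepsilon^{1/2}$, respectively. By (31), the choice $\delta=1/\log(1/\varepsilon)$ has the optimal order exactly when $\Phi\ge1$.

*Gaussian observations.* Let $\Theta=\{1,\dots,H\}$, let $q_{\omega\theta}=1/(H-1)$ for $\omega\neq\theta$, and let $A$ be doubly stochastic. Every agent observes $\mathcal N(d\theta,1)$ in state $\theta$. With $I=Kd^2/2$, we find $\Phi=I/2$ and $R_\eta=2(\theta-\omega)/(\theta-\eta)$. The only critical competitor is the neighbor of $\theta$ on the side of $\omega$. The model is therefore regular, with $\tau_{\omega\theta}=\log(2|\theta-\omega|)$.

For $H=2$, the constants in (33) are

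$$\bar\tau=\log2,\qquad\bar b_k=\frac1{2I}-\frac{1+\log2}2,\qquad\kappa_k=\frac{\varphi(0)}{\sqrt I}\,e^{I/4+IS_k},$$

where

$$S_k=K\sum_{m\ge1}\sum_\ell\Big([A^m]_{\ell k}-\frac1K\Big)^2.$$

The error of optimally tuned ASL is asymptotically $2\log2\approx1.39$ times the Bayesian error. Compared with uniform averaging over a complete graph, the position of agent $k$ costs a further $(2\log2)S_k+o(1)$ wrong decisions per jump, whatever the value of $d\neq0$. The same sum of squares governs the network loss for a constant state in [9]. For general $H$, we have $\bar\tau\ge\log2$ and $C_{\rm B}\le4/(I(H-1))$, so the ratio to the Bayesian error is unbounded in $H$.

*Binary observations.* Keep $H=2$ and the same $A$ and $q$, but let each agent observe the state flipped with probability $f<1/2$. Theorem 1 applies although the log-likelihood ratios are lattice. With $\zeta=\log((1-f)/f)$,

$$\Lambda_\ell(u)=\log\big[(1-f)\big(e^{-u\zeta}+e^{-(1-u)\zeta}\big)\big].$$

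As $f\to0$, dominated convergence gives $\Phi/(K\zeta)\to\int_0^1\min\{u,1-u\}\,du/u=\log2$. Since $\bar\tau=\log2$ and $1/C_{\rm B}=K(1-2f)\zeta$, the ratio $\bar\tau/(\Phi C_{\rm B})$ tends to one. Corollary 2 therefore cannot be strengthened by a universal factor.

*Choice of the combination matrix.* For a constant state, a uniform Perron vector maximizes the error exponent [15]. It need not be optimal for tracking. To see this, write

$$\Phi(\theta,\eta)=-\sum_\ell\int_0^{\pi_\ell t}\frac{\Lambda_\ell(u)}u\,du.$$

The zero $t$ depends smoothly on $\pi$. At the uniform vector, $\pi_\ell t=1$ and $\Lambda_\ell(1)=0$, so $\Phi$ has no first-order variation in $\pi$.

For $H=2$, on the other hand, $\bar\tau=p_s(1)q_{12}\log(2+\varrho+1/\varrho)$ with $\varrho=D(1,2)/D(2,1)$. Its first-order variation is nonzero if $\varrho\ne1$ at the uniform vector and the vectors $(D_\ell(1,2))_\ell$ and $(D_\ell(2,1))_\ell$ are not proportional. In every such model, some nonuniform Perron vector has a strictly smaller tracking constant $\bar\tau/\Phi$ than all primitive doubly stochastic matrices.

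## V. Concluding Remarks

We have characterized the consistent tunings of ASL and found the exact asymptotic error under each of them. The leading constant of the minimum error depends on the graph only through its Perron vector and is strictly larger than the Bayesian constant. For regular models, the expansion continues with a $\log\log(1/\varepsilon)$ correction and an explicit term of order $\varepsilon$, in which the position of the agent first appears. When critical competitors tie, a positive term of order $\varepsilon\sqrt{\log(1/\varepsilon)}$ arises. We have computed that term, but not the ones that follow it.
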